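\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem*{fact}{Fact}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OptSep}{\operatorname{OptSep}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Tan}{\mathcal{T}}
\newcommand{\Or}{\mathsf{O}}
\newcommand{\ot}{\otimes}

\begin{document}

\title{\bf Random-tilt method for optimizations over separable states:
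designs fool unentangled proofs in the query model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Consider a verifier that makes $t$ queries to a unitary oracle and receives
any number of unentangled proofs, of $m$ qubits in total. Its other
operations are unrestricted. Suppose that a phase-invariant distribution of
oracles cannot be told from its Haar twirl, beyond inverse polynomial
advantage, by verifiers with a \emph{single} proof and
$\poly(t,m,1/\epsilon)$ queries and proof qubits. We show that the expected
optimum over unentangled proofs then agrees on the two distributions up to
$\epsilon$, provided the twirled dimension $d$ is at least such a polynomial.
In this range of $d$, unentangled proofs are therefore fooled by state designs
of polynomial order and inverse polynomial error, and by unitary designs of
polynomial order and error $d^{-\poly}$, both taken with a random global
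phase. We also show that unentangled proofs can be replaced by polynomially
many extra copies of the input when testing any pure-state property that
depends only on the bipartite Schmidt coefficients, or only on the moduli of
the amplitudes. The results count queries and copies, not running time.
\end{abstract}

\section{Introduction}\label{sec:intro}

A verifier who is promised that several quantum proofs are unentangled faces
an optimization over separable states. If $Q$ is the accepting operator over
$\A=\A_1\ot\cdots\ot\A_k$, the best acceptance probability is
\[
 \OptSep(Q)=\max\{\ip{x}{Qx}: x=x_1\ot\cdots\ot x_k,\ \norm{x_j}=1\}.
\]
The resulting class QMA(2)~\cite{KMY03} lies between QMA and NEXP, and it has
been hard to prove that it is unable to do anything.

Most progress has come from restricting $Q$. Shi and Wu~\cite{SW12} enumerated
epsilon-nets to treat operators with a short product decomposition or a small
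Frobenius norm. This gave a PSPACE bound for verifiers with logarithmically
many gates across the proofs. Brand\~ao, Christandl and Yard~\cite{BCY11}
treated one-way LOCC verifiers, for which Brand\~ao and Harrow~\cite{BH15}
later found nets. Recently the collapse to QMA was extended to full
LOCC~\cite{JWX26,LOCC26} and to PPT verifiers~\cite{JWX26}. All these
restrictions exclude the SWAP test, the obstacle that Shi and Wu singled out.

In this paper the verifier may act on the proofs in any way. We limit only its
access to the input, and ask about the most basic source of hard inputs.

\begin{problem}\label{prob:main}
Let $Q$ depend on an unknown state or unitary through few queries. If that
state or unitary is drawn from a design, is $\E\,\OptSep(Q)$ close to its
value under the Haar measure?
\end{problem}

For one proof the optimum is an eigenvalue, which is approximated by the trace
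of a power of $Q$ and is thus controlled by moments. No such expression is
available for $\OptSep(Q)$. Moreover the provers know the input completely,
and each proof has exponentially many real parameters.

\vspace{3mm}\noindent\textbf{Known results.}
A single proof can be removed when the input is given by copies of a state.
This is due to Aaronson~\cite{Aar06} and to Harrow, Lin and
Montanaro~\cite{HLM17}, and was made explicit for property testing by
Jeronimo, Magrafta, Slote and Wu~\cite{JMSW24}. Kretschmer~\cite{Kre21}
analyzed single-proof verifiers with Haar-random oracles.

Promises on the proofs can change the picture completely. Proofs promised to
be subset states give an exponential advantage in estimating the support size
of a subset state, although the relevant inputs form designs~\cite{JMSW24}.
For the promise of unentanglement, Bostanci et al.~\cite{BGH+26} separated
QMA(2) from QMA by a unitary oracle, so there is no general black-box
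reduction to one proof. Limits on unrestricted QMA(2) verifiers are known in
special situations. She and Yuen~\cite{SY23} reduce to one proof when the
honest proof consists of two copies of the tested state.
Weggemans~\cite{Weg24} proves lower bounds for problems that need high
precision.

\vspace{3mm}\noindent\textbf{Our contributions.}
We answer Problem~\ref{prob:main} in the affirmative. Below $t$ counts queries
or copies, $m$ is the total length of the proofs, and the number of proofs is
arbitrary.

\vspace{2mm}\noindent\textbf{1.} The main result is that a reduction to one
proof does exist whenever a distribution is compared with its own Haar twirl.

\begin{theorem}[Informal. See Section~\ref{sec:main}]
There is $T=\poly(t,m,1/\epsilon)$ with the following property. Let $\mu$ be a
phase-invariant distribution of oracles and $\bar\mu$ its twirl by
$\mathrm U(d)$, where $d\ge T$. Suppose that no verifier with $T$ queries and
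one $T$-qubit proof has expected optimum larger on $\mu$ than on $\bar\mu$ by
more than $1/T$. Then for every verifier with $t$ queries and $m$ qubits of
unentangled proofs, the two expected optima differ by at most $\epsilon$.
\end{theorem}

\begin{corollary}[Informal. See Section~\ref{sec:designs}]
For a suitable $T=\poly(t,m,1/\epsilon)$ and $d\ge T$, such verifiers are
$\epsilon$-fooled by phase-invariant state $T$-designs of error $1/T$, and by
phase-invariant unitary $T$-designs of error $d^{-T}$.
\end{corollary}

The conclusion is two-sided. The provers can certify neither that an input
comes from the design, nor that a Haar-random input does not. Nothing is
assumed about the geometry of the design or about the set of optimal proofs.

\vspace{2mm}\noindent\textbf{2.} For two classes of properties we obtain a
worst-case collapse.

\begin{theorem}[Informal. See Section~\ref{sec:testing}]
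Suppose a property of pure states is testable with $t$ copies and $m$ qubits
of unentangled proofs. If it depends only on the bipartite Schmidt
coefficients, it is testable with $\poly(t,m)$ copies and no proof. If it
depends only on the moduli of the $d$ amplitudes, $\poly(t,m,\log d)$ copies
suffice. The new testers need not be time-efficient.
\end{theorem}

We also show that certifying maximal entanglement in local dimension $d$
requires $t+m=d^{\Omega(1)}$. So does the support size problem
of~\cite{JMSW24}. The exponential advantage found there is lost if the proofs
are only promised to be unentangled.

\vspace{3mm}\noindent\textbf{The method.}
Shi and Wu replace a proof $\rho$ by its point $(\ip{Q_i}{\rho})_i$ in what
they call the $\mathcal Q$-space, which has a small net when there are few
operators $Q_i$. We rotate the oracle gradually towards its twirl, and take
the $Q_i$ to be the derivatives of $Q$ under rotations. There are $d^2$ of
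them, too many for a net. But we need only \emph{one} nearly optimal proof
whose point is uncorrelated with the direction of rotation.

We select this proof by adding a small Gaussian combination of the $Q_i$ to
$Q$. At the maximizer of the tilted objective, the gradients of the $Q_i$ lie
mostly in directions of nonzero curvature. One Newton step then turns them
into polynomials with the same values and almost no gradient. Measured on many
copies of the proof, these polynomials fluctuate far less than the shot noise.
Hence the selected point lies in a slice of an ordinary single-proof
$\mathcal Q$-space that has small Gaussian width. This is an eigenvalue
statement, and pseudorandomness against one proof preserves it.

Several ingredients are borrowed. Random linear tilts are familiar from the
isolation lemma~\cite{MVV87}, and our curvature estimate is a form of the
Gaussian smoothing bound used in online learning~\cite{ALST14}. Removing a
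first-order dependence by a Newton step is the statistician's Neyman
orthogonalization. The width bound is the matrix Laplace transform
method~\cite{Tro12}.

\vspace{3mm}\noindent\textbf{Open problems.}
We obtain no new upper bound on QMA(2) without oracles. We do not know whether
unentangled proofs can be removed for \emph{every} property of pure states.
Nor do we treat classical oracles with bounded independence, because our proof
needs each single direction of rotation to have a small effect.

\vspace{3mm}\noindent\textbf{Organizations:}
Section~\ref{sec:tilt} selects the proof and constructs the eigenvalue
certificate. Section~\ref{sec:main} proves the main theorem. Designs are
treated in Section~\ref{sec:designs} and property testing in
Section~\ref{sec:testing}. Three auxiliary lemmas are proved in the appendix.

\vspace{3mm}\noindent\textbf{Notations:}
We write $\norm\cdot$ for the Euclidean and operator norms, and $\norm\cdot_F$
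for the Frobenius norm. Inner products are linear in the second argument.
Throughout, $\dim\A\le2^m$ and $\dim\A_j\ge2$, so $k\le m$. Also $t\ge1$ and
$d\ge2$. The letters $G,G'$ denote independent GUE matrices
$d^{-1/2}\sum_\alpha g_\alpha B_\alpha$, where the $g_\alpha$ are independent
standard real Gaussians and the $B_\alpha$ form an orthonormal basis of the
Hermitian $d\times d$ matrices. By standard estimates there is an absolute
constant $C_0\ge1$ with $\E\norm G^2\le C_0^2$ and
$\Pr[\norm G>C_0]\le2^{-d}$.

\section{Random Tilt}\label{sec:tilt}

An \emph{oracle} is a unitary $\Or$ on $\CC^d\oplus\CC^r$, where $r\ge0$. A
unitary $U\in\mathrm U(d)$ acts on oracles by
$U\cdot\Or=(U\oplus I)\Or(U\oplus I)^*$. A \emph{query} is an operator
$(\Or\oplus\Or^*\oplus1)\ot I$, with an identity of any size. Thus inverse and
controlled queries are included.

\begin{definition}
A \emph{$t$-query operator of weight $w$} is a function
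$X(\Or)=w\,Z_0\,q_1(\Or)\,Z_1\cdots q_t(\Or)\,Z_t$, where the $q_i$ are
queries and the $Z_i$ are fixed contractions of compatible sizes. It is
\emph{Hermitian} if every $X(\Or)$ is.
\end{definition}

The accepting operator of a verifier with $t$ queries is a Hermitian
$2t$-query operator of weight $1$. The following rules are the usual ones for
block encodings. They are proved in Appendix~\ref{app:closure}.

\begin{lemma}\label{lm:closure}
Let $X,X'$ be $t$- and $t'$-query operators of weights $w,w'$.
\begin{enumerate}
\item $X^*$, $X\ot I$ and $\Or\mapsto X(U\cdot\Or)$ are $t$-query operators of
weight $w$. The product $XX'$ has $t+t'$ queries and weight $ww'$. The sum
$X+X'$ has $\max(t,t')$ queries and weight $w+w'$. The expectation of a random
$t$-query operator of fixed size has $t$ queries and the expected weight.
\item If $X$ is Hermitian, then $(I+X/w)/2$ is the accepting operator of a
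verifier with $t$ queries. Moreover, for real $c$, the operator $cI+iX$ has
$2t$ queries and weight $\sqrt{c^2+w^2}$.
\end{enumerate}
\end{lemma}

Fix a Hermitian $t$-query operator $Q$ of weight $1$ over $\A$. For a
Hermitian $d\times d$ matrix $H$ put
\[
 N_{\Or}(H)=\frac1{2t}\,\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}Q(e^{isH}\cdot\Or).
\]
The parameter $s$ enters $Q(e^{isH}\cdot\Or)$ through $2t$ unitary factors,
each with a generator of norm at most $\norm H$. Hence $N_\Or(H)$ is
real-linear in $H$ and is a Hermitian $t$-query operator of weight $\norm H$.
For the same reason,
\begin{equation}\label{eq:taylor}
 \norm{Q(e^{isH}\cdot\Or)-Q(\Or)-2ts\,N_\Or(H)}\le2t^2s^2\norm H^2 .
\end{equation}
We omit $\Or$ when it is fixed. For unit vectors $u,u'$ we have
$|\ip u{N(H)u'}|\le\norm H_F$. Treating real and imaginary parts separately
gives
\begin{equation}\label{eq:flat}
 \E\,|\ip u{N(G')u'}|^2\le 2/d .
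\end{equation}

\subsection*{Selection process}

Let $0<\sigma\le1$ and $F=Q+\sigma N(G)$. We select a product unit vector
$x=x(\Or,G)$ that maximizes $\ip x{Fx}$, measurably in $(\Or,G)$. It is nearly
optimal for $Q$:
\begin{equation}\label{eq:near}
 \ip x{Qx}\ge\OptSep(Q)-2\sigma\norm G .
\end{equation}

We need the local geometry at $x$. For a product unit vector $y$ define the
projection
\[
 P_y=\sum_{j=1}^k (I-y_jy_j^*)\ot\bigotimes_{i\ne j}y_iy_i^* .
\]
Let $\Tan$ be the range of $P_x$. A vector $v\in\Tan$ is a sum of $k$
orthogonal terms, the $j$th of which is $x$ with $x_j$ replaced by some
$v_j\perp x_j$. For $v,w\in\Tan$, let $v\circ w$ be the sum, over ordered
pairs $i\ne j$, of $x$ with $x_i,x_j$ replaced by $v_i,w_j$. This product is
symmetric and bilinear. Put $x(v)=\bigotimes_j(x_j+v_j)/\norm{x_j+v_j}$. Then
$x(v)=x+v+\frac12v\circ v-\frac12\norm v^2x+O(\norm v^3)$. For every Hermitian
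$B$ it follows that
\begin{equation}\label{eq:second}
\begin{split}
 \ip{x(v)}{Bx(v)}={}&\ip x{Bx}+2\re\ip v{Bx}+\ip v{Bv}-\norm v^2\ip x{Bx}\\
 &+\re\ip{v\circ v}{Bx}+O(\norm B\norm v^3).
\end{split}
\end{equation}
Define
\[
 A(y)=P_y\big(\ip y{Fy}I-F\big)P_y ,\qquad A=A(x)|_\Tan,
\]
and define $z:\Tan\to\Tan$ by $\ip v{z(w)}=\ip{v\circ w}{Fx}$. Since $x$ is a
maximizer, \eqref{eq:second} gives $P_xFx=0$ and
$\ip v{Av}\ge\re\ip v{z(v)}$. Replacing $v$ by $iv$ changes the sign of the
right side, so $A\ge0$.

The map $z$ is negligible on the random gradient
\[
 g=P_xN(G')x .
\]
To see this, take an orthonormal basis $(e_\alpha)$ of $\Tan$ in which each
vector alters one party. The nonzero vectors $e_\alpha\circ e_\beta$ are
orthonormal over unordered pairs, so
$\sum_\alpha\norm{z(e_\alpha)}^2\le2\norm F^2$. Also
$\ip{e_\alpha}{z(w)}=\ip w{z(e_\alpha)}$. Thus, for any operator $R$ on $\Tan$
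that does not depend on $G'$, \eqref{eq:flat} gives
\begin{equation}\label{eq:z}
 \E_{G'}\norm{z(Rg)}^2=\sum_\alpha\E_{G'}|\ip g{R^*z(e_\alpha)}|^2
 \le 4\norm R^2\norm F^2/d .
\end{equation}

The next lemma says that $g$ has little weight where the curvature $A$ is
small.

\begin{lemma}\label{lm:tilt}
For every oracle and every $0<\kappa\le1$,
\[
 \E_{G,G'}\ip g{(A+\kappa)^{-1}g}\le\frac{C_0}{2\sigma}+O(\kappa^{-2}d^{-1/2}).
\]
\end{lemma}

\begin{proof}
We estimate the effect of a further tilt in two ways. The operator $F+sN(G')$
has the law of $Q+\sqrt{\sigma^2+s^2}\,N(G)$. Since $\OptSep$ is $1$-Lipschitz
in the operator norm,
\[
 \E\,\OptSep(F+sN(G'))\le\E\,\OptSep(F)+\frac{C_0s^2}{2\sigma}.
\]
On the other hand, put $w=(A+\kappa)^{-1}g$ and evaluate at $x(sw)$. By
\eqref{eq:second},
\[
\begin{split}
 \OptSep(F+sN(G'))\ge{}&\OptSep(F)+s\ip x{N(G')x}\\
 &+s^2\big(2\ip wg-\ip w{Aw}+\re\ip w{z(w)}\big)-O(s^3).
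\end{split}
\]
For $0<s\le1$ the last implied constant is a polynomial in $\norm G$,
$\norm{G'}$ and $1/\kappa$, so it is integrable. The linear term has mean
zero, and $\ip w{Aw}\le\ip wg$. Taking expectations and letting $s\to0$ yields
\[
 \E\ip wg\le\frac{C_0}{2\sigma}+\E|\ip w{z(w)}| .
\]
Finally $\norm w\le\norm{G'}/\kappa$, so the last term is
$O(\kappa^{-2}d^{-1/2})$ by \eqref{eq:z} and Cauchy--Schwarz.
\end{proof}

\subsection*{Construction of the certificate}

We first record how a polynomial fluctuates when it is measured on many
copies. Let $\Pi$ be the projection of $\A^{\ot K}$ onto the vectors that are
symmetric in the $K$ copies of each $\A_j$ separately.

\begin{lemma}\label{lm:sym}
Let $B$ be Hermitian over $\A^{\ot D}$, where $D\le K$. Put
$p(y)=\ip{y^{\ot D}}{By^{\ot D}}$ and $\hat B=\Pi(B\ot I)\Pi$. Define
$\nabla p\in\Tan$ by $p(x(v))=p(x)+2\re\ip v{\nabla p}+O(\norm v^2)$. Then
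$\ip{x^{\ot K}}{\hat Bx^{\ot K}}=p(x)$ and
\[
 \norm{\hat Bx^{\ot K}}^2\le p(x)^2+\frac{\norm{\nabla p}^2}K+\frac{D^2}{K^2}\norm B^2 .
\]
\end{lemma}

\begin{proof}
The first claim holds because $\Pi$ fixes $x^{\ot K}$. Decompose
$(B\ot I)x^{\ot K}=\sum_S\xi_S$ orthogonally, where $S$ is the set of
registers whose content is orthogonal to the corresponding $x_j$. Only
registers in the first $D$ copies occur. Say that $S$ has profile
$(s_1,\dots,s_k)$ if it contains $s_j$ registers of party $j$. The projection
$\Pi$ preserves profiles, so different profiles contribute orthogonally.

The empty set contributes $p(x)^2$ to the squared norm. The singletons of
party $j$ carry vectors in $x_j^\perp$ whose sum is the $j$th component of
$\nabla p$. Symmetrization forgets their positions and divides the squared
norm by $K$. So the singletons contribute $\norm{\nabla p}^2/K$.

In general $\Pi$ is an average of permutations, and only those that preserve
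$S$ contribute to $\ip{\xi_S}{\Pi\xi_S}$. Hence
$\norm{\Pi\xi_S}^2\le\norm{\xi_S}^2/\prod_j\binom K{s_j}$. There are
$\prod_j\binom D{s_j}$ sets with a given profile. By Cauchy--Schwarz, that
profile contributes at most $(D/K)^{s_1+\dots+s_k}\sum_S\norm{\xi_S}^2$, the
sum being over its sets. Summing over profiles with $\sum_js_j\ge2$ completes
the proof.
\end{proof}

The construction is shown in Fig.~\ref{fig:cert}. Step 1 approximates the
inverse curvature by a polynomial, and Step 2 is the Newton correction. We
invert $A+i\kappa$ because $A(y)$ need not be positive away from $x$.

\begin{figure}[t]
\noindent\hrulefill
\begin{enumerate}
\item Let $b=8k^2(1+C_0)$, $h=\kappa/(1+b^2)$ and
$J=\lceil\ln(1/\kappa)/(h\kappa)\rceil$. For product unit vectors $y$ put
\[
 M(y)=(1-h\kappa)I+ihA(y),\qquad R(y)=-ih\sum_{j=0}^{J-1}M(y)^j .
\]
\item For Hermitian $H$ put
\[
 p_H(y)=\ip y{N(H)y}+2\re\ip{P_yFy}{R(y)P_yN(H)y}.
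\]
\item Write $p_H(y)=\ip{y^{\ot D}}{B_Hy^{\ot D}}$ as in the proof of
Theorem~\ref{thm:cert}, and let $L(H)=\Pi(B_H\ot I)\Pi$.
\item With $\theta=mK/\delta$, return
$X_{G,H}(\Or)=L(H)-\frac\theta2\,\E_{G'}L(G')^2$.
\end{enumerate}
\noindent\hrulefill
\caption{The certificate with precision $\delta$, for a tilt with
$\norm G\le C_0$. The parameters $\kappa$ and $K$ are fixed in the proof.}
\label{fig:cert}
\end{figure}

\begin{theorem}\label{thm:cert}
Let $0<\sigma,\delta\le1$. There is $T_0=\poly(t,m,1/\sigma,1/\delta)$ such
that the following holds for $d\ge T_0$. For $\norm G\le C_0$, the Hermitian
operator $X_{G,H}$ of Fig.~\ref{fig:cert} is affine in $H$ and acts on a space
of dimension at most $2^{T_0}$. If $\norm H\le1$, it is a $T_0$-query operator
of weight $T_0$. Moreover, there are numbers $e(\Or,G)\ge0$ such that for
every oracle $\Or$:
\begin{enumerate}
\item[(i)] $\ip x{N_\Or(H)x}\le\lmax(X_{G,H}(\Or))+e(\Or,G)$ for all $H$,
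where $x=x(\Or,G)$;
\item[(ii)] $\E_{G'}\lmax(X_{G,G'}(\Or))\le\delta$;
\item[(iii)] $\E_G\big[e(\Or,G)\,\mathbf 1_{\norm G\le C_0}\big]\le\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the size of the construction. Say that an operator $\mathbf Y$
over $\A\ot\A^{\ot D}$ \emph{represents} a function $Y(y)$ in degree $D$ if
$Y(y)=(I\ot y^{\ot D})^*\mathbf Y(I\ot y^{\ot D})$ for all product unit
vectors $y$. A product of functions is represented by the product of their
representatives, acting on disjoint copies of $y$.

For $S\subseteq[k]$, the projection $\bigotimes_{j\in S}y_jy_j^*$ is
represented in degree $1$ by the swap of the parties in $S$. So $P_y$ has a
constant representative of norm at most $2k$. The operator $F$ has $t$ queries
and weight $1+C_0$. Therefore $A(y)$ is represented in degree $3$ by a
$t$-query operator of weight $b$. We may take its Hermitian part, since $A(y)$
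is Hermitian. For $\kappa\le1$,
\[
 (1-h\kappa)^2+h^2b^2\le1-h\kappa .
\]
By Lemma~\ref{lm:closure}(2), $M(y)$ is represented by a $2t$-query operator
of weight $\sqrt{1-h\kappa}$. In particular $\norm{M(y)}^{2J}\le\kappa$, and
$R(y)$ has a representative of weight $hJ$.

Multiplying the representatives, and filling the first register with one more
copy of $y$, gives a Hermitian $B_H$ that is real-linear in $H$. It acts on
$D=3J+3$ copies, makes $2t(J+1)$ queries, and has weight $w_0\norm H$, where
$w_0=1+bhJ$. These quantities are polynomial in $t,m,1/\kappa$ and do not
depend on $K$. By Lemma~\ref{lm:closure}(1), $X_{G,H}$ has the claimed size as
long as $1/\kappa$ and $K$ are polynomial.

For (i), define
\[
 e(\Or,G)=\frac\theta2\,\E_{G'}\norm{L(G')x^{\ot K}}^2 .
\]
Since $P_xFx=0$, we have $p_H(x)=\ip x{N(H)x}$. The expectation of $X_{G,H}$
in the state $x^{\ot K}$ is thus $\ip x{N(H)x}-e(\Or,G)$, which proves (i).

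For (ii) we use the following inequality.

\begin{fact}[\cite{Tro12}]
For Hermitian $n\times n$ matrices $L_\alpha$ and independent standard real
Gaussians $g_\alpha$,
$\E\tr\exp\big(\sum_\alpha g_\alpha L_\alpha-\frac12\sum_\alpha L_\alpha^2\big)\le n$.
\end{fact}

\noindent It gives $\E_{G'}\tr\exp(\theta X_{G,G'})\le2^{mK}$. By Jensen's
inequality, $\E_{G'}\lmax(X_{G,G'})\le mK/\theta=\delta$.

For (iii) we compute the gradient of $p_{G'}$ at $x$. Let $M,R$ be the
restrictions of $M(x),R(x)$ to $\Tan$, and put $w=Rg$. Write $\dot P$ for the
derivative of $P_{x(sv)}$ at $s=0$. Differentiating the definition of $P_y$
gives $\dot Pw=v\circ w-\ip vw\,x$. Because $P_xFx=0$, only the factor $P_yFy$
has to be differentiated in the correction term. Its derivative pairs with $w$
to give
\[
 \ip{Fv}w+\ip{Fx}{\dot Pw}=-\ip v{Aw}+\overline{\ip v{z(w)}} .
\]
Hence $\nabla p_{G'}=g-Aw+z(w)$. As $I-M=-ih(A+i\kappa)$, we have
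$R=(A+i\kappa)^{-1}(I-M^J)$. It follows that
\[
 \nabla p_{G'}=M^Jg+i\kappa w+z(w).
\]
The first term has squared norm at most $\kappa\norm{G'}^2$. For the second,
use $\kappa^2/(a^2+\kappa^2)\le2\kappa/(a+\kappa)$ for $a\ge0$ to get
\[
 \kappa^2\norm w^2\le4\kappa^2\norm{(A+i\kappa)^{-1}g}^2\le8\kappa\ip g{(A+\kappa)^{-1}g}.
\]
The third is bounded by \eqref{eq:z} with $\norm R\le2/\kappa$. If
$d\ge\kappa^{-4}$, Lemma~\ref{lm:tilt} now yields
\[
 \E_{G,G'}\big[\norm{\nabla p_{G'}}^2\,\mathbf 1_{\norm G\le C_0}\big]\le C\kappa/\sigma
\]
for an absolute constant $C\ge1$. By Lemma~\ref{lm:sym} and \eqref{eq:flat},
\[
 \E_G\big[e(\Or,G)\,\mathbf 1_{\norm G\le C_0}\big]
 \le\frac m{2\delta}\Big(\frac{2K}d+\frac{C\kappa}\sigma+\frac{C_0^2w_0^2D^2}K\Big).
\]
Choose $\kappa=\sigma\delta^2/(2Cm)$, which determines $D$ and $w_0$. Then
choose $K=\lceil2mC_0^2w_0^2D^2/\delta^2\rceil$. Finally take
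$T_0\ge\max(\kappa^{-4},4mK/\delta^2)$ large enough for the size bounds. Each
term in the parenthesis is at most $\delta^2/(2m)$, which proves (iii).
\end{proof}

\noindent\textbf{Remarks.} On $K$ copies the logarithm of the dimension is at
most $mK$, while an observable normally has variance of order $1/K$. The two
effects cancel, so taking copies alone gains nothing. The gain here is the
extra factor $\kappa/\sigma$ in the variance.

\section{The Main Theorem}\label{sec:main}

Let $\mu$ be a distribution of oracles. Its \emph{twirl} $\bar\mu$ is the law
of $U\cdot\Or$, for $\Or\sim\mu$ and an independent Haar-random
$U\in\mathrm U(d)$. We call $\mu$ \emph{phase-invariant} if it is invariant
under the action of the scalars $e^{i\phi}I\in\mathrm U(d)$. This is automatic
when $r=0$.

\begin{definition}\label{def:pr}
The distribution $\mu$ is \emph{$T$-pseudorandom against one proof} if
\[
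 \E_\mu\lmax(X(\Or))\le\E_{\bar\mu}\lmax(X(\Or))+1/T
\]
for every Hermitian $T$-query operator $X$ of weight $1$ on a space of
dimension at most $2^T$.
\end{definition}

By Lemma~\ref{lm:closure}(2), this holds if no verifier with $T$ queries and
one $T$-qubit proof favors $\mu$ over $\bar\mu$ by more than $1/(2T)$.

Our rotation will be generated by a logarithm of a Haar-random unitary, which
is not Gaussian. The next lemma makes up for this. It adapts the conditional
expectation argument of Marcus and Pisier~\cite{MP81} and is proved in
Appendix~\ref{app:compare}.

\begin{lemma}\label{lm:compare}
There is an absolute constant $0<c_0\le1$ with the following property. If $H$
is a random traceless Hermitian contraction whose law is invariant under
unitary conjugation, then $\E\,\Phi(c_0H)\le\E\,\Phi(G')$ for every convex
Lipschitz function $\Phi$.
\end{lemma}

\begin{theorem}\label{thm:main}
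There is $T=\poly(t,m,1/\epsilon)$ such that the following holds. Let $d\ge T$,
and let $\mu$ be phase-invariant and $T$-pseudorandom against one proof. Then
for every Hermitian $t$-query operator $Q$ of weight $1$ over
$\A_1\ot\cdots\ot\A_k$, of total dimension at most $2^m$,
\[
 \big|\E_\mu\OptSep(Q(\Or))-\E_{\bar\mu}\OptSep(Q(\Or))\big|\le\epsilon .
\]
\end{theorem}

\begin{proof}
Write a Haar-random unitary as $e^{iH_1}$, with the spectrum of $H_1$ in
$(-\pi,\pi]$. Let $H$ be the traceless part of $H_1$. Then $\norm H\le2\pi$,
and the law of $H$ is invariant under conjugation. Draw $\Or_0\sim\mu$ and $G$
independently of each other and of $H$, and put
\[
 \Or_s=e^{isH}\cdot\Or_0,\qquad f(s)=\E\,\OptSep(Q(\Or_s)),\qquad x_s=x(\Or_s,G).
\]
The matrices $e^{iH}$ and $e^{iH_1}$ differ by a phase, so
$\Or_1\sim\bar\mu$. We have to bound $|f(1)-f(0)|$. Let $T\ge T_0$, where
$T_0$ comes from Theorem~\ref{thm:cert} for parameters $\sigma,\delta$ chosen
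below.

We first show that the selected proof hardly responds to the rotation. Put
$c=c_0/(2\pi)$, and let $H'$ be either $cH$ or $-cH$. For fixed $G$ and $H$
with $\norm G\le C_0$, the function
\[
 \Or_0\mapsto X_{G,H'}(e^{isH}\cdot\Or_0)
\]
is a $T_0$-query operator of weight $T_0$. So the expectation of its largest
eigenvalue is at most $T_0/T$ plus the same expectation with
$\Or_0\sim\bar\mu$.

When $\Or_0\sim\bar\mu$, the oracle $\Or_s$ is \emph{independent} of $H$,
because $\bar\mu$ is invariant. We may then fix $\Or_s$ and $G$ and average
over $H$. The largest eigenvalue is a convex Lipschitz function of $H'$, so
Lemma~\ref{lm:compare} and Theorem~\ref{thm:cert}(ii) bound this average by
$\delta$.

Return to $\Or_0\sim\mu$. Apply parts (i) and (iii) of Theorem~\ref{thm:cert}
when $\norm G\le C_0$, and the trivial bound $1$ otherwise. Since both signs
of $H'$ are allowed, we obtain for every $s$
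\begin{equation}\label{eq:nobias}
 c\,\big|\E\ip{x_s}{N_{\Or_s}(H)x_s}\big|\le\gamma:=2\delta+T_0/T+2^{-d}.
\end{equation}

Now use $x_s$ as a proof for the neighboring oracle $\Or_{s\pm\Delta}$. By
\eqref{eq:taylor}, \eqref{eq:near} and \eqref{eq:nobias},
\[
 f(s\pm\Delta)\ge f(s)-2C_0\sigma-2t\Delta\gamma/c-8\pi^2t^2\Delta^2 .
\]
Let $1/\Delta$ be an integer. Summing from $0$ up to $1$, and from $1$ down to
$0$, gives
\[
 |f(1)-f(0)|\le2C_0\sigma/\Delta+2t\gamma/c+8\pi^2t^2\Delta .
\]
Choose $\Delta=\Theta(\epsilon/t^2)$, then $\sigma=\Theta(\epsilon\Delta)$ and
$\delta=\Theta(\epsilon/t)$, and finally $T=\Theta(T_0t/\epsilon)$. With
suitable constants each of the three terms is at most $\epsilon/3$.
\end{proof}

\noindent\textbf{Remarks.} The hypothesis is one-sided, while the conclusion
is two-sided. The certificate does not approximate $\OptSep(Q)$. It only
controls the change of $\OptSep(Q)$ under a rotation. The theorem is
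consistent with the separation in~\cite{BGH+26}, whose negative instances are
structured subspaces and not the twirl of the positive ones.

\section{Designs fool unentangled proofs}\label{sec:designs}

An isometry $V:\CC^r\to\CC^d$ is presented by the oracle
\[
 S_V=\begin{pmatrix}I-VV^*&V\\V^*&0\end{pmatrix},
 \qquad\text{which satisfies }U\cdot S_V=S_{UV}.
\]
For $r=d$ this is controlled access to a unitary and its inverse. For $r=1$
the isometry is a state $a$, and $S_a$ exchanges $a$ with the extra basis
vector $e_0$. One query then prepares one copy of $a$.

\begin{definition}
A \emph{state $T$-design} is a distribution of unit vectors $a\in\CC^d$ for
which $\E(aa^*)^{\ot T}$ is within trace distance $1/T$ of its Haar value. A
\emph{unitary $T$-design} is a distribution of $V\in\mathrm U(d)$ under which
every monomial of degree at most $T$, in the entries of $V$ and their
conjugates, has expectation within $d^{-T}$ of its Haar value. We require both
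to be invariant under multiplication by a global phase.
\end{definition}

Random circuits of size $\poly(T,\log d)$, multiplied by a random phase, are
unitary $T$-designs in this sense~\cite{BHH16}. For states we use the removal
of a single proof~\cite{Aar06,HLM17,JMSW24} in the following form. A proof is
included in Appendix~\ref{app:merlin}.

\begin{lemma}\label{lm:merlin}
Let $B$ be a Hermitian contraction over $\mathcal W\ot\mathcal Y$, with
$\dim\mathcal W\le2^n$. There is a measurement on $\poly(n,1/\delta)$ copies
of an unknown unit vector $y\in\mathcal Y$, with outcomes in $[-1,1]$, whose
mean is within $\delta$ of $\lmax\big((I\ot y)^*B(I\ot y)\big)$.
\end{lemma}

\begin{theorem}\label{thm:designs}
There is $T=\poly(t,m,1/\epsilon)$ such that the following holds for $d\ge T$.
For every verifier with $t$ queries to $S_V$ and $m$ qubits of unentangled
proofs, the expected optimal acceptance probability under a state or unitary
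$T$-design is within $\epsilon$ of its value under the Haar measure.
\end{theorem}

\begin{proof}
In both cases the twirl is the Haar measure. By Theorem~\ref{thm:main}, it
suffices to show that a $T$-design in dimension $d\ge T$ is $n$-pseudorandom
against one proof, for some $T=\poly(n)$. Let $X$ be a Hermitian $n$-query
operator of weight $1$ in dimension at most $2^n$.

Consider states first. Put $\psi=(e_0-a)/\sqrt2$, so that
$S_a=I-2\psi\psi^*$. The operator
\[
 \big(\cos(\pi/\ell)I+i\sin(\pi/\ell)\psi\psi^*\big)^\ell
\]
is within $O(1/\ell)$ of $S_a$. Each factor equals
$(I\ot\psi)^*e^{i\pi\,\mathrm{SWAP}/\ell}(I\ot\psi)$. Hence $X(S_a)$ is within
$O(n/\ell)$ of $(I\ot y)^*B(I\ot y)$, where $y=\psi^{\ot n\ell}$ and $B$ is a
contraction that we may take to be Hermitian. With $\ell=\Theta(n^2)$,
Lemma~\ref{lm:merlin} gives a measurement on $n'=\poly(n)$ copies of $\psi$
whose mean is within $1/(4n)$ of $\lmax(X(S_a))$.

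Averaged over the phase of $a$, the state $(\psi\psi^*)^{\ot n'}$ is the image
of $(aa^*)^{\ot n'}$ under a fixed channel. That channel keeps a binomial
number of the copies, places them in a uniform superposition of sets of
positions, and fills the other positions with $e_0$. The two expectations of
$\lmax(X)$ therefore differ by at most $1/(2n)+2/T$ when $T\ge n'$. This is at
most $1/n$ if also $T\ge4n$.

For unitaries put $Y=(X+2I)/3$, which has weight $1$ and spectrum in
$[1/3,1]$. Each query is a sum of $2d^2+1$ contractions multiplied by
monomials of degree at most $1$. So $\tr Y^p$ is a polynomial of degree at
most $pn$, whose coefficients have total modulus at most $2^n(2d^2+1)^{pn}$.
If $T\ge7pn$, its two expectations differ by at most $3^{-p}$. Therefore
\[
 \E_{\rm design}\lmax(Y)\le\big(\E_{\rm design}\tr Y^p\big)^{1/p}
 \le2^{(n+1)/p}\big(\E_{\rm Haar}\lmax(Y)^p\big)^{1/p}.
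\]
The function $\lmax(Y)$ is $n$-Lipschitz in $V$ for the Frobenius norm. Under
the Haar measure such a function deviates from its mean by $s$ with
probability at most $2e^{-\Omega(ds^2/n^2)}$~\cite{MM13}. So the last factor
is at most $\E_{\rm Haar}\lmax(Y)+O(n\sqrt{p/d})$. Taking $p=\Theta(n^2)$ and
$T=\Theta(n^6)$ completes the proof.
\end{proof}

\section{Removing unentangled proofs from property testers}\label{sec:testing}

A property is a pair of disjoint sets of pure states, the yes and no
instances. Fix a tester with $t$ copies of the input $a$ and $m$ qubits of
unentangled proofs, and let $\varphi(a)$ be its optimal acceptance
probability. It tests the property if $\varphi\ge2/3$ on yes instances and
$\varphi\le1/3$ on no instances. Clearly
\begin{equation}\label{eq:lip}
 |\varphi(a)-\varphi(a')|\le t\norm{a-a'} .
\end{equation}

We will learn the heavy part of the input and replace the rest by Haar-random
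vectors. Two lemmas justify the replacement.

\begin{lemma}\label{lm:replace}
Let $T$ be as in Theorem~\ref{thm:designs}. Let $\mathcal V$ be a subspace of
dimension at least $T$, and let $u\perp\mathcal V$ satisfy $\norm u^2+w=1$ with
$w\ge0$. If $a$ is a state $T$-design on $\mathcal V$, then
$\E\,\varphi(u+\sqrt w\,a)$ is within $\epsilon$ of its value for a
Haar-random $a\in\mathcal V$.
\end{lemma}

\begin{proof}
One controlled query to $S_a$ maps $u+\sqrt w\,e_0$ to $u+\sqrt w\,a$. Apply
Theorem~\ref{thm:designs}.
\end{proof}

\begin{lemma}\label{lm:spread}
Let $d\ge2T^3$, and let $p$ be a possibly random distribution on $[d]$ with
$\E\sum_ip_i^2\le T^{-3}$. Take independent uniform phases $\phi_i$. Then the
following are state $T$-designs:
\begin{enumerate}
\item $\sum_i\sqrt{p_i}\,e^{i\phi_i}|i\rangle$, after a uniformly random
permutation of the coordinates;
\item $\sum_i\sqrt{p_i}\,e^{i\phi_i}|i\rangle|i\rangle$, after independent
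Haar-random local unitaries.
\end{enumerate}
\end{lemma}

\begin{proof}
Averaging $T$ copies over the phases gives a mixture of symmetrized basis
states, indexed by the multiset of $T$ samples from $p$. The samples are
distinct except with probability at most $\binom T2\E\sum_ip_i^2$. All states
with distinct samples lie in one orbit of the group in question, so they have
a common average $\tau$. The Haar measure is itself of the stated form, with
$\E\sum_ip_i^2\le2/d$ in both cases. Comparing both moments with $\tau$ bounds
their distance by $\binom T2(T^{-3}+2/d)\le1/T$.
\end{proof}

\begin{theorem}\label{thm:testing}
Suppose a property is testable with $t$ copies and $m$ qubits of unentangled
proofs.
\begin{enumerate}
\item If its instances lie in $\CC^d\ot\CC^d$, and the yes and no sets are
invariant under local unitaries, then it is testable with $\poly(t,m)$ copies
and no proof.
\item If its instances lie in $\CC^d$, and the yes and no sets are invariant
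under diagonal unitaries, then it is testable with $\poly(t,m,\log d)$ copies
and no proof.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\epsilon=1/100$ and $\eta=\epsilon/t$. In each part an orbit is described
by a distribution $p$, namely the sorted squared Schmidt coefficients or the
squared moduli. Let $\bar\varphi(p)$ be the average of $\varphi$ over the
orbit. It is at least $2/3$ on yes orbits and at most $1/3$ on no orbits. By
\eqref{eq:lip},
\begin{equation}\label{eq:hell}
 |\bar\varphi(p)-\bar\varphi(q)|\le t\norm{p-q}_1^{1/2}.
\end{equation}

\emph{Part 1.} Take $T$ from Lemma~\ref{lm:replace} and let
$j=\lceil T^3/\eta^2\rceil$. If $d<j+2T^3$, put $j=d$ instead. We claim that
\[
 \sum_{i\le j}|p_i-q_i|\le\eta^2\quad\Longrightarrow\quad
 |\bar\varphi(p)-\bar\varphi(q)|\le6\epsilon .
\]
For $j=d$ this follows from \eqref{eq:hell}. Otherwise let
$w=\sum_{i>j}p_i$, and condition on the first $j$ Schmidt vectors of both
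parties. Replace the remaining terms by $\sqrt w$ times a Haar-random state in
the tensor product of the two orthogonal complements.

If $w\le\eta^2$, this changes $\varphi$ by at most $2\epsilon$. If
$w>\eta^2$, then $\sum_{i>j}(p_i/w)^2\le1/(jw)\le T^{-3}$, and by
Lemmas~\ref{lm:replace} and~\ref{lm:spread} the mean changes by at most
$\epsilon$. Do the same for $q$. The two modified ensembles can be coupled
within distance $\sqrt2\,\eta$, which costs at most another $2\epsilon$. This
proves the claim.

So the first $j$ coefficients of yes and no instances are more than $\eta^2$
apart in $\ell_1$. O'Donnell and Wright~\cite{OW16} estimate the $j$ largest
eigenvalues of a state from $n$ copies with expected $\ell_1$ error
$O(j/\sqrt n)$. Thus $O(j^2/\eta^4)$ copies suffice.

\emph{Part 2.} The tester measures $n$ copies in the standard basis, forms the
empirical distribution $\hat p$, and accepts with probability
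$\bar\varphi(\hat p)$. We show that
$|\E\bar\varphi(\hat p)-\bar\varphi(p)|\le6\epsilon$. A constant number of
repetitions then decides the property.

Group the entries of $p$ by powers of $1+\eta^2/2$, with one block for all
entries below $\eta^2/(4d)$. There are at most
$\ell=O(\eta^{-2}\log(d/\eta))$ blocks. Averaging inside the blocks changes
$p$ by at most $\eta^2$ in $\ell_1$. Under an optimal coupling of the samples
it also changes $\hat p$ by at most $\eta^2$ in expectation. At a cost of
$2\epsilon$ we may thus assume that $p$ is constant on each block.

Let $\tilde p$ be constant on each block, with the same block weights as
$\hat p$. Then $\E\norm{\tilde p-p}_1\le\sqrt{\ell/n}$. It remains to compare
$\hat p$ with $\tilde p$. Take $T$ from Lemma~\ref{lm:replace} for error
$\epsilon/\ell$, and condition on the number of samples in each block. The
samples are then independent and uniform within their blocks.

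Call a block large if it has at least $2T^3$ elements and at least $2T^3$
samples. On a large block, the normalized restrictions of $\hat p$ and
$\tilde p$ both have permutation-invariant laws and expected sum of squares at
most $T^{-3}$. With random phases they are $T$-designs, by
Lemma~\ref{lm:spread}. Exchanging one for the other, one large block at a
time, changes the mean of $\varphi$ by at most $2\epsilon$ in total.

The blocks with few samples have total empirical weight at most
$2\ell T^3/n$. The blocks with few elements have at most $2\ell T^3$ elements
altogether. So the expected $\ell_1$ distance between $\hat p$ and $\tilde p$
on these blocks is $O(\sqrt{\ell T^3/n})$. For $n=\Theta(\ell T^3/\eta^4)$,
both this distance and $\E\norm{\tilde p-p}_1$ are at most $\eta^2$. By
\eqref{eq:hell} they cost at most $2\epsilon$ together.
\end{proof}

\begin{corollary}\label{cor:lower}
There is an absolute constant $c>0$ with the following properties. Let
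$1\le s<s'\le d$, and consider verifiers with $m$ qubits of unentangled
proofs. In each item either set may serve as the yes instances.
\begin{enumerate}
\item Distinguishing maximally entangled states of Schmidt rank $s$ from those
of rank $s'$, with $t$ queries to $S_a$, requires $t+m=\Omega(s^c)$.
\item The same holds for states whose nonzero amplitudes have equal modulus,
with support sizes $s$ and $s'$.
\item Distinguishing subset states of size $d^{1/8}$ from those of size
$d^{1/4}$, with $t$ copies, requires $t+m=\Omega(d^c)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $T$ from Theorem~\ref{thm:designs} with $\epsilon=1/10$. The expected
optima on two $T$-designs differ by at most $1/5$, so the verifier cannot
separate them. In items 1 and 2, both sets support $T$-designs once
$s\ge2T^3$, by Lemma~\ref{lm:spread}. For item 3, $T$ copies of a random
subset state of size $s$ are within $O(T^2/d+T/\sqrt s+sT/d)$ of the Haar
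moment~\cite[Theorem 1.3]{JMSW24}. A random global phase does not affect
copies. So both ensembles are $T$-designs once $d$ exceeds a fixed polynomial
in $T$.
\end{proof}

\noindent\textbf{Remarks.} Take $s=\lfloor d/2\rfloor$ and $s'=d$. The two
sets in item 1 are then a constant distance apart, and so are those in item 2.
Thus polylogarithmic resources can certify neither maximal entanglement nor
equality of all moduli, even to constant accuracy.

\appendix

\section{Proof of Lemma~\ref{lm:closure}}\label{app:closure}

The adjoint of a query, and a query to $U\cdot\Or$, are conjugates of a query
by fixed unitaries. This gives the claims on adjoints and translates. Those on
products and tensor products are immediate.

The identity is a compression of a query to its block $1$, so we may add idle
queries. A direct sum of queries is a query up to a permutation of
coordinates. Hence a direct sum of $t$-query operators of weight $1$ is again
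such an operator. A convex combination is a compression of the direct sum,
which gives the claim on sums. For expectations, the $t$-query operators of
weight $1$ and fixed size form a convex subset of a finite-dimensional space
of functions. Such a set contains the mean of every distribution on it. Apply
this to $X/w$, with the distribution reweighted by $w/\E w$.

For the second part, replace each contraction $Z_i$ in $X/w$ by the isometry
$v\mapsto Z_iv\oplus(I-Z_i^*Z_i)^{1/2}v$. Let all later factors act as the
identity on the added summand. This gives a $t$-query circuit that implements
an isometry $Y_0(\Or)$, with $X/w=EY_0$ for a fixed contraction $E$. Put
\[
 Y=\frac1{\sqrt2}\begin{pmatrix}I\\Y_0\end{pmatrix},\qquad
 Z=\begin{pmatrix}0&E\\E^*&0\end{pmatrix}.
\]
Then $Y$ is an isometry and a $t$-query operator of weight $1$. Also $Z$ is a
Hermitian contraction, and $X=wY^*ZY$ because $X$ is Hermitian. The verifier
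applies $Y$ and measures $(I+Z)/2$. Finally $cI+iX=Y^*(cI+iwZ)Y$, and
$\norm{cI+iwZ}\le\sqrt{c^2+w^2}$. \qed

\section{Proof of Lemma~\ref{lm:compare}}\label{app:compare}

Let $\mathcal Y$ be the set of Hermitian matrices with $\lfloor d/2\rfloor$
eigenvalues $1$, as many eigenvalues $-1$, and one eigenvalue $0$ if $d$ is
odd. These spectra are the vertices of the polytope
$\{\lambda\in[-1,1]^d:\sum_i\lambda_i=0\}$. So the traceless Hermitian
contractions form the convex hull of $\mathcal Y$.

Let $Y\in\mathcal Y$ maximize $\tr(G'Y)$. It equals $1$ on the top
$\lfloor d/2\rfloor$ eigenvectors of $G'$ and $-1$ on the bottom ones, and it
is uniformly distributed on $\mathcal Y$. The eigenbasis of $G'$ is
Haar-random and independent of the spectrum, and $G'$ has the law of $-G'$.
Therefore $\E[G'\mid Y]=c_dY$ for a scalar $c_d\ge0$. If $G_0$ is the
traceless part of $G'$, then
\[
 d\,c_d\ge\E\tr(G'Y)\ge\E\frac{\norm{G_0}_F^2}{\norm{G_0}}
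 \ge\frac{(\E\norm{G_0}_F)^2}{\E\norm{G_0}}=\Omega(d).
\]
Here $d\norm{G_0}_F^2$ is chi-squared with $d^2-1$ degrees of freedom, and
$\E\norm{G_0}\le2C_0$. So $c_d\ge c_0$ for an absolute constant $0<c_0\le1$.

Each value of $c_0H$ is a convex combination of elements of $c_d\mathcal Y$.
Convexity and invariance under conjugation give
$\E\Phi(c_0H)\le\E\Phi(c_dY)$. By Jensen's inequality this is at most
$\E\Phi(G')$. \qed

\section{Proof of Lemma~\ref{lm:merlin}}\label{app:merlin}

Write $B(y)=(I\ot y)^*B(I\ot y)$. Apply $e^{iB/\ell}$ to $\mathcal W$ and a
fresh copy of $y$, discard the copy, and repeat $\ell$ times. As
in~\cite{LMR14}, this implements $e^{iB(y)}$ with diamond-norm error
$O(1/\ell)$, and likewise its controlled version.

Fix a threshold $\lambda$. Phase estimation gives a test on $\mathcal W$ that
uses $\poly(n,1/\delta)$ copies and behaves as follows. If
$\lmax(B(y))\le\lambda$, it accepts every state with probability at most
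$1/2$. If $\lmax(B(y))\ge\lambda+\delta/4$, it accepts and returns a top
eigenvector $v$, up to error $0.1/(n+10)$.

Run the test $n+10$ times in sequence, and let $E$ be the effect for accepting
every time. Put $Z=\tr_{\mathcal W}E$, an operator on the copies alone. In the
first case $Z$ has expectation at most $2^n2^{-n-10}$, and so does
$Z(I+Z)^{-1}$. In the second case $Z\ge E_v:=(v\ot I)^*E(v\ot I)$, and $E_v$
has expectation at least $0.9$. Operator monotonicity gives
\[
 Z(I+Z)^{-1}\ge E_v(I+E_v)^{-1}\ge E_v/2 .
\]
So the effect $Z(I+Z)^{-1}$ separates the two cases with a constant gap.
Repeating it on fresh copies, for a grid of $O(1/\delta)$ thresholds, yields
the estimate. \qed

\end{document}
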